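\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathds 1}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\WW}{\mathbf W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\noindent THE OPTIMAL RATE OF DRIFT ESTIMATION BY LEBESGUE INTEGRALS\\
FOR THE $2\times2$ MATRIX COX--INGERSOLL--ROSS PROCESS\\ OF INTEGER DEGREE
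\vskip 5mm

\noindent Key Words: Cox--Ingersoll--Ross process, Wishart process, Ornstein--Uhlenbeck process, occupation measure, Fisher information, minimax rate.
\vskip 3mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

We consider the stationary $2\times2$ matrix Cox--Ingersoll--Ross (Wishart) process of known integer degree $\alpha$. We ask how well its drift matrix can be estimated from the Lebesgue integrals $\int_0^Tf(r_t)\,dt$ with arbitrary $f$. Three of the four drift parameters determine the stationary law and can be estimated at the rate $T^{-1/2}$. The fourth, a rotation speed $\theta$, does not affect the limit of any time average. We prove that $\theta^2$ can nevertheless be estimated consistently. On compact parameter sets with nonempty interior, the minimax rate is $(\log T)^{-3/2}$ for $\alpha\ge2$ and $(\log T)^{-1}$ for $\alpha=1$. It is attained by an explicit, asymptotically normal estimator based on polynomial moments. The same two rates hold for the Ornstein--Uhlenbeck process in dimension three (with a known rotation axis) and in dimension two.
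\vskip 4mm

\noindent 1. INTRODUCTION

The matrix Cox--Ingersoll--Ross (CIR) process, or Wishart process \citep{Bru}, takes values in the nonnegative definite matrices and solves the equation
\begin{equation}\label{equ:wishart}
dr_t=(2\alpha I-Br_t-r_tB^\top)\,dt+\sqrt2\left(\sqrt{r_t}\,dW_t+dW_t^\top\sqrt{r_t}\right),
\end{equation}
where $W$ is a matrix of independent Wiener processes. We take these matrices to be $2\times2$ and the degree $\alpha\ge1$ to be a known integer. The eigenvalues of the unknown matrix $B$ have positive real parts, and $r$ is stationary. Solving the Lyapunov equation $B\Lambda^{-1}+\Lambda^{-1}B^\top=2I$, we can write $B$ uniquely as
\[
B=(I-\theta\Omega)\Lambda,\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
\]
where $\Lambda$ is symmetric and positive definite and $\theta\in\R$. The stationary law is the Wishart law with mean $\alpha\Lambda^{-1}$. It does not depend on $\theta$.

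For the scalar CIR process, \cite{DMR} proposed to replace the maximum likelihood estimator \citep{BK} by a function of the two Lebesgue integrals $\int_0^Tr_t\,dt$ and $\int_0^Tr_t^2\,dt$. Their estimator contains no stochastic integral and is strongly consistent for all positive parameter values. It also keeps the rate $T^{-1/2}$; see \cite{PR} and the references there. It is natural to ask what this method can achieve when there are several factors.

For the Wishart process, \cite{AKR} proved that the maximum likelihood estimator has the rate $T^{-1/2}$ when $B+B^\top$ is positive definite. If $B$ is known to be symmetric, which means $\theta=0$, their estimator is a function of Lebesgue integrals and of the endpoints of the path. In general it contains a stochastic integral. \cite{DFM} showed, for the planar Ornstein--Uhlenbeck process, that such an integral makes the estimator discontinuous in the uniform norm. Methods based on the stationary law avoid stochastic integrals, but they need structural assumptions to identify the drift; see, e.\,g., \cite{SD}. A rotation is known to reduce the asymptotic variances of time averages \citep{HNW,DLP}. We know of no earlier result on the rate at which it can be recovered from them.

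In this paper we find that rate. Put $d=3$ if $\alpha\ge2$ and $d=2$ if $\alpha=1$; this is the dimension of the state space. Theorem~\ref{th:estimator} gives an estimator of $\theta^2$ with an asymptotically normal error of order $(\log T)^{-d/2}$. It uses the integrals of polynomials of degree up to a multiple of $\log T$, and it reads $\theta^2$ from the size of their fluctuations. Theorem~\ref{th:info} shows that all Lebesgue integrals together, even with the endpoints $r_0$ and $r_T$ added, carry Fisher information at most $C(\log T)^d$ about $\theta$. Hence no estimator based on them has a better rate (Theorem~\ref{th:minimax}). Giving up the stochastic integral therefore slows the rate from $T^{-1/2}$ to $(\log T)^{-d/2}$.

The information bound is the main difficulty, because the Lebesgue integrals determine the whole occupation measure, including the exact range of the path. We use two operations that preserve this measure: exchanging two pieces of the path with common endpoints, and reversing a loop. Each produces functionals that are orthogonal to all statistics of the occupation measure. We choose them so that their linear terms, in the sense of \cite{Hoeffding}, add up to the score, and then we bound what remains. The operations themselves are classical. They appear for Markov chains in \cite{DF} and in Kolmogorov's reversibility criterion, and for loop soups in \cite{Werner} and \cite{LQW}.

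Section~2 sets up the models and collects their basic properties. The estimator is studied in Section~3. Section~4 contains auxiliary estimates, and Section~5 proves that the rate is optimal.
\vskip 3mm

\noindent 2. PRELIMINARIES

Let $\{Y_t,t\in\R\}$ be the stationary solution in $\R^n$ of
\[
dY_t=-BY_t\,dt+\sqrt2\,dW_t,\qquad B=(I-\theta\Omega)\Lambda .
\]
We observe it modulo a compact group $K\subset O(n)$ that commutes with $\Omega$ and $\Lambda$. There are two models.
\begin{itemize}
\item[(W)] Here $n=2\alpha$ and $y=(y_1,\dots,y_\alpha)$ with $y_i\in\R^2$. The $2\times2$ matrices $\Omega$ and $\Lambda$ act on each $y_i$, and $K=O(\alpha)$ mixes the $y_i$. The process $r=\sum_iY_iY_i^\top$ is a weak solution of \eqref{equ:wishart}, see \cite{Bru}. The $K$-invariant functions (polynomials) of $Y$ are exactly the functions (polynomials) of $r$. The number $d$ is as above.
\item[(OU)] Here $n=d\in\{2,3\}$, $\Omega\ne0$ is a known antisymmetric matrix, and $K=\{I\}$.
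\end{itemize}
``Invariant'' always means $K$-invariant. Let $\cL_T$ be the $\sigma$-field generated by
\[
\int_0^Tf(Y_t)\,dt,\quad f(Y_0),\quad f(Y_T),\qquad f\text{ invariant, bounded and continuous}.
\]
The parameter $(\Lambda,\theta)$ ranges over a compact set $\Theta$ on which $\Lambda$ is positive definite. Positive constants $c,C$ depend only on the model and on $\Theta$. The norm of $L^p$ is denoted by $\|\cdot\|_p$.

\begin{prop}\label{prop:OU}
\begin{enumerate}[1)]
\item The stationary density $\pi$ is that of $N(0,\Lambda^{-1})$. Time reversal replaces $\theta$ by $-\theta$.
\item The generator is $-\cN+\theta\cR$, where $\cN=-\Delta+\Lambda y\cdot\nabla$ and $\cR=\Omega\Lambda y\cdot\nabla$. In $L^2(\pi)$,
\[
\langle f,\cN g\rangle=\int\nabla f\cdot\nabla g\,d\pi,\qquad
\langle f,\cR g\rangle=\int\Omega\nabla f\cdot\nabla g\,d\pi .
\]
Both operators preserve the $m$th Hermite chaos of $\pi$. On it, $cm\le\cN\le Cm$, and the transition operator over time $t$ has norm at most $e^{-cmt}$.
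\item A polynomial $f$ of degree at most $N$ satisfies $\|f\|_4\le3^{N/2}\|f\|_2$. The chaos components $f_m$ of any $f\in L^2(\pi)$ satisfy
\begin{equation}\label{equ:hardy}
\sum_{m\ge1}\frac{\|f_m\|_2^2}{m}\le C\int\frac{f(y)^2}{(1+|y|)^2}\,\pi(y)\,dy .
\end{equation}
\item For every event $A$ determined by $Y$ on $[0,T]$,
\[
\partial_\theta\prob(A)=\E[\ind_AS_T],\qquad S_T=\frac1{\sqrt2}\int_0^T\Omega\Lambda Y_t\cdot dW_t .
\]
\end{enumerate}
\end{prop}

These facts are standard. Statements 1) and 2) follow by integration by parts, and 4) from Girsanov's theorem. The first bound in 3) is Gaussian hypercontractivity \citep[Ch.~5]{Janson}. The Hermite recurrence gives $\|(1+|y|)g\|_2^2\le C\sum_mm\|g_m\|_2^2$ for centered $g$, and \eqref{equ:hardy} is the dual inequality.

The number $d$ enters through the next lemma. A \emph{tube} is a set
\[
\cT(z,r)=\{x:\operatorname{dist}(x,Kz)<r\}.
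\]
Let $\cP_N\subset L^2(\pi)$ be the space of centered invariant polynomials of degree at most $N$. On $\cP_N$ define the antisymmetric operator $\cM=\cN^{-1/2}\cR\cN^{-1/2}$. By Proposition~\ref{prop:OU}, $\|\cM\|\le\|\Omega\|$.

\begin{lem}\label{l:dimension}
Every ball of radius $R$ can be covered by $C(R/r)^d$ tubes of radius $r\le R$. Moreover, $\dim\cP_N\asymp N^d$ and $\Tr\cM^\top\cM\asymp N^d$ for $N\ge2$.
\end{lem}

\begin{proof}
1. The covering bound is clear if $n=d$. Otherwise view $y$ as an $\alpha\times2$ matrix with columns $y^1,y^2$. Right multiplication by $O(2)$ maps tubes to tubes. So we may assume that the center of the ball has columns $\sigma_1e_1,\sigma_2e_2$, with $\sigma_1\ge\sigma_2\ge0$.

The orbit of a point $y$ of the ball contains an upper triangular matrix. If $\sigma_1\le2R$, its entries are $O(R)$. If $\sigma_1>2R$, its entries can be taken to be $|y^1|$, $y^1\cdot y^2/|y^1|$ and $\operatorname{dist}(y^2,\R y^1)$. Since $y^1/|y^1|=e_1+O(R/\sigma_1)$, they equal $\sigma_1+O(R)$, $O(R)$ and $\sigma_2+O(R)$. In both cases it remains to cover a three-dimensional ball of radius $CR$.

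2. In the coordinates $\Lambda^{1/2}y$, the operator $\cR$ generates a rotation whose angular velocity is bounded away from zero. The invariant polynomials have a basis of monomials $z^p\bar z^qv^s$. In (OU), $z$ is the complex coordinate in the plane of rotation and $v$ is the coordinate along the axis; $s=0$ if $n=2$. For $\alpha=1$ we take $s=0$ and $p+q$ even. For $\alpha\ge2$ we take $z=\sum z_i^2$ and $v=\sum|z_i|^2$, where $z_i$ is the complex coordinate of $\Lambda^{1/2}y_i$.

This gives $\dim\cP_N\asymp N^d$, and hence the upper bound for the trace. Each monomial is an eigenfunction of $\cR$ with an eigenvalue of modulus at least $c|p-q|$. Therefore $\|\cR\|_\HS^2\ge cN^{d+2}$ on $\cP_N$. Finally, $\|\cR\|_\HS\le CN\|\cM\|_\HS$.
\end{proof}
\vskip 3mm

\noindent 3. ESTIMATION BY POLYNOMIAL MOMENTS

Take $N=\lfloor\frac14\log T\rfloor$. For a given $\Lambda$, let $(f_l)$ be an orthonormal basis of $\cP_N$ with $\cN f_l=\nu_lf_l$. Put
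\[
Q_T(\Lambda)=\frac1{2T}\sum_l\nu_l\left(\int_0^Tf_l(Y_t)\,dt\right)^2,\qquad
\Phi_\Lambda(u)=\Tr\,(I+u\cM^\top\cM)^{-1},
\]
where $u\ge-\frac12\|\Omega\|^{-2}$. Neither definition involves $\theta$. By Lemma~\ref{l:dimension}, $\Phi_\Lambda$ is strictly decreasing, and for bounded $u$
\begin{equation}\label{equ:Phi}
-\Phi_\Lambda'(u)\asymp N^d,\qquad \Phi_\Lambda''(u)=O(N^d).
\end{equation}

Define $\tilde\Lambda_T^{-1}$ as $\frac1{\alpha T}\int_0^Tr_t\,dt$ in (W), and as $\frac1T\int_0^TY_tY_t^\top dt$ in (OU). Let $\tilde u_T$ be the solution of
\[
\Phi_{\tilde\Lambda_T}(\tilde u_T)=Q_T(\tilde\Lambda_T),
\]
with $\tilde u_T=0$ if there is none. These estimators use only Lebesgue integrals of invariant polynomials.

\begin{thm}\label{th:estimator}
In the models (W) and (OU), uniformly on $\Theta$ as $T\to\infty$, we have $\tilde\Lambda_T-\Lambda=O_\prob(T^{-1/2})$ and
\[
\frac{\tilde u_T-\theta^2}{s_T}\xrightarrow{d}N(0,1),\qquad
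s_T^2=\frac{2\Tr\,(I+\theta^2\cM^\top\cM)^{-2}}{\Phi_\Lambda'(\theta^2)^2}\asymp(\log T)^{-d}.
\]
\end{thm}

\begin{proof}
By Proposition~\ref{prop:OU}, the variance of $\frac1T\int_0^Tf(Y_t)\,dt$ is at most $C\|f\|_2^2/T$. This proves the first statement.

1. We begin with the true $\Lambda$. Write $Q_T(\Lambda)=|V|^2$, where $V_l=\sqrt{\nu_l/(2T)}\int_0^Tf_l(Y_t)\,dt$. Put $u_l=\cN^{-1/2}(I-\theta\cM)^{-1}f_l$, so that $(\cN-\theta\cR)u_l=\sqrt{\nu_l}f_l$. By It\^o's formula,
\[
V_l=M^l_T+\frac{u_l(Y_0)-u_l(Y_T)}{\sqrt{2T}},\qquad
M^l_t=\frac1{\sqrt T}\int_0^t\nabla u_l(Y_s)\cdot dW_s .
\]
Thus $\E|V-M_T|^2\le CN^d/T$ and $\E\langle M\rangle_T=\cC:=(I+\theta^2\cM^\top\cM)^{-1}$. Hypercontractivity gives $\|\nabla u_l\cdot\nabla u_k\|_2\le C3^N$. So every entry of $\langle M\rangle_T$ has standard deviation at most $C3^NT^{-1/2}\le CT^{-0.22}$. With $\eta=T^{-1/5}$, it follows that $\|\langle M\rangle_T-\cC\|\le\eta$ with probability tending to one.

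Let $\sigma$ be the infimum of the times at which $\langle M\rangle_t\le\cC+\eta I$ fails, truncated at $T$. With an independent standard normal vector $G'$, put
\[
G=M_\sigma+(\cC+\eta I-\langle M\rangle_\sigma)^{1/2}G'.
\]
Since $\E\exp(i\lambda\cdot M_\sigma+\frac12\lambda\cdot\langle M\rangle_\sigma\lambda)=1$ for all $\lambda$, the vector $G$ has the law $N(0,\cC+\eta I)$. On the event above, $\sigma=T$ and $|G-M_T|\le\sqrt{2\eta}\,|G'|$. Hence $Q_T(\Lambda)=|G|^2+o_\prob(1)$. The eigenvalues of $\cC$ lie in $[c,1]$, so Lyapunov's theorem yields
\begin{equation}\label{equ:clt}
\frac{Q_T(\Lambda)-\Phi_\Lambda(\theta^2)}{\sqrt{2\Tr\cC^2}}\xrightarrow{d}N(0,1),\qquad \Tr\cC^2\asymp N^d .
\end{equation}

2. Now we replace $\Lambda$ by $\tilde\Lambda_T$. Let $H_m$ be the Hermite tensors, with generating function $\exp(t\cdot x-|t|^2/2)$. The vector $H_m(\Lambda^{1/2}y)/\sqrt{m!}$ identifies the $m$th chaos isometrically with the symmetric $m$-tensors. In these coordinates, $\cN$ and $\cR$ are the sums over the $m$ tensor factors of $\Lambda$ and of $\Lambda^{1/2}\Omega^\top\Lambda^{1/2}$. They are therefore Lipschitz in $\Lambda$ with constant $CN$. Consequently, $\Phi_{\tilde\Lambda_T}-\Phi_\Lambda=o_\prob(1)$ uniformly on bounded sets.

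Let $z_m(\Lambda)$ be the $K$-average of the tensor $(Tm!)^{-1/2}\int_0^TH_m(\Lambda^{1/2}Y_t)\,dt$. Then $z_0=\sqrt T$ and $Q_T=\frac12\sum_{m=1}^N\langle z_m,\cN z_m\rangle$. Put $\delta=I-\Lambda^{1/2}\tilde\Lambda_T^{-1}\Lambda^{1/2}=O_\prob(T^{-1/2})$. The generating function gives
\[
z_m(\tilde\Lambda_T)=(\tilde\Lambda_T^{1/2}\Lambda^{-1/2})^{\otimes m}
\sum_{0\le k\le m/2}\frac{\sqrt{m!/(m-2k)!}}{2^kk!}\operatorname{Sym}\left(z_{m-2k}(\Lambda)\otimes\delta^{\otimes k}\right).
\]
The coefficients are at most $N^k$. Hence $z_m(\tilde\Lambda_T)-z_m(\Lambda)=O_\prob(N^CT^{-1/2})$ uniformly in $m\ne2$, while both values of $z_2$ are $O_\prob(1)$. Thus $Q_T(\tilde\Lambda_T)-Q_T(\Lambda)=O_\prob(1)$, which is negligible in \eqref{equ:clt}. The theorem follows from \eqref{equ:clt}, \eqref{equ:Phi} and Taylor's formula.
\end{proof}

\begin{remark}
By time reversal, the Lebesgue integrals have the same joint law for $\theta$ and $-\theta$. This is why we estimate $\theta^2$.
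\end{remark}
\vskip 3mm

\noindent 4. AUXILIARY ESTIMATES

We shall split the score according to the size of $|Y_t|$. Let $T$ be large and fix $1\le\rho\le\log T$. In the region $|y|\asymp\rho$ it is natural to work with
\[
X_t=\rho Y_{t/\rho^2},\qquad T_\rho=\rho^2T .
\]
Until the proof of Theorem~\ref{th:info}, $W$ and $\pi$ denote the driving Wiener process and the stationary density of $X$. Thus $dX_t=-\rho^{-2}BX_t\,dt+\sqrt2\,dW_t$.

Put $O=\{\rho^2/2\le|x|\le2\rho^2\}$ if $\rho>1$, and $O=\{|x|\le2\}$ if $\rho=1$. Let $O'$ be the $30$-neighborhood of $O$, and let $\BB=\{|x|\le2\rho^2+30\}$. On $\BB$, both the drift and $\nabla\log\pi$ are bounded by $C$, and $\pi(\BB)\ge c$. \emph{All constants are independent of $\rho$ and $T$.}

We write $g_t(x,y)$ for the Gaussian density in $x-y$ with covariance $CtI$. This constant $C$ may increase from line to line. A bar over a kernel denotes its average over $K$ in each variable separately. The Lebesgue measure of a set $A$ is $|A|$.

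\begin{lem}\label{l:heat}
For $R\ge1$ and $t\le5$,
\[
\bar g_t(x,y)\le\frac{C_R}{|\cT(x,R\sqrt t)|},\qquad
\int_{\cT(z,R)}\int_{\R^n}\bar g_t(x,y)^2\,dy\,dx\le CR^dt^{-d/2}.
\]
\end{lem}

\begin{proof}
We have $\bar g_t(x,y)\le C_R\,\bar g_{2t}(x',y)$ for $x'\in\cT(x,R\sqrt t)$. Integration in $x'$ gives the first bound. It implies $\int\bar g_t(x,y)^2dy\le C/|\cT(x,2\sqrt t)|$. So each tube of radius $\sqrt t$ contributes at most $C$ to the double integral, and Lemma~\ref{l:dimension} applies.
\end{proof}

Call a random vector $\xi$ \emph{tame at time $t$} if, for every $p\ge1$,
\[
\E\left[|\xi|^p\mid X_{t_1}=x_1,\dots,X_{t_m}=x_m\right]\le
C_p\exp\Bigl(C_p\sum_{i<m}\frac{|x_{i+1}-x_i|}{\sqrt{t_{i+1}-t_i}}\Bigr)
\]
whenever $m\le4$, all $x_i\in\BB$, and the times $t_1<\dots<t_m$ lie in $[t-5,t+5]$ and include $t$. Sums and products of boundedly many tame variables are tame.

Suppose that $t_m-t_1\le5$ and that each of $\xi,\xi'$ is tame at one of the times $t_i$. Then, for any $l\le m$, on $\BB^m$ we have
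\begin{equation}\label{equ:density}
\E\left[|\xi||\xi'|;\,X_{t_1}\in dx_1,\dots,X_{t_m}\in dx_m\right]
\le C\pi(x_l)\prod_{i<m}g_{t_{i+1}-t_i}(x_i,x_{i+1})\,dx_1\cdots dx_m .
\end{equation}
Indeed, the transition density is at most $Cg_t(x,y)$ on $\BB$, and $\pi(x)/\pi(y)\le e^{C|x-y|}$ there. The exponential factors are absorbed by the Gaussian ones.

\begin{lem}\label{l:tame}
Let $I\subset[t-2,t+2]$ be an interval of length $h$, and let $v$ be adapted with $|v|\le C$. Then $\exp\left(h^{-1/2}\left|\int_Iv_s\cdot dW_s\right|\right)$ is tame at $t$, uniformly in $h$.
\end{lem}

\begin{proof}
Condition also on $X_{t_0}=x_0$, where $t_0=t-6$. Put $\ell_i=t_{i+1}-t_i$ and $\gamma_i=\ell_i^{-1/2}(x_{i+1}-e^{-\ell_iB/\rho^2}x_i)$. Under the conditional law, $dW_s=d\tilde W_s+\vartheta_s\,ds$ with a Wiener process $\tilde W$, and $\vartheta_s=0$ after $t_m$. On $(t_i,t_{i+1})$, the bridge drift $\vartheta_s$ is Gaussian with mean $O(|\gamma_i|\ell_i^{-1/2})$ and covariance $O((t_{i+1}-s)^{-1})$. Moreover,
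\[
\int_{I\cap(t_i,t_{i+1})}(h\ell_i)^{-1/2}ds\le1,\qquad
\int_{I\cap(t_i,t_{i+1})}\bigl(h(t_{i+1}-s)\bigr)^{-1/2}ds\le2 .
\]
By the Jensen and Cauchy--Schwarz inequalities, the conditional $p$th moment is at most $C_p\exp(C_p\sum_{i\ge0}|\gamma_i|)$. For $i\ge1$ we have $|\gamma_i|\le C+\ell_i^{-1/2}|x_{i+1}-x_i|$. Given $X_{t_1}=x_1\in\BB$ and the later values, $\gamma_0$ is Gaussian with bounded covariance and mean $O(|x_1|/\rho^2)=O(1)$. It remains to integrate over $\gamma_0$.
\end{proof}

The relaxation time of $X$ is of order $\rho^2$. The next lemma shows that functionals attached to $O'$ behave as if it were of order one. It is a variance bound of the type used by \cite{KV}.

\begin{lem}\label{l:variance}
Let finitely many real variables $\xi_i\in L^2$, $i\in\mathbb Z$, be determined by $X$ on $[i-2,i+3]$. Then $\operatorname{Var}\sum_i\xi_i\le C\rho^2\sum_i\E\xi_i^2$. If each $\xi_i$ vanishes unless $X$ visits $O'$ during $[i-2,i+3]$, then the factor $\rho^2$ can be omitted.
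\end{lem}

\begin{proof}
Put $u_i(x)=\E[\xi_i\mid X_{i+3}=x]$ and $v_i(x)=\E[\xi_i\mid X_{i-2}=x]$. For $j\ge i+5$, Proposition~\ref{prop:OU} gives
\[
|\operatorname{Cov}(\xi_i,\xi_j)|\le\sum_{m\ge1}e^{-cm(j-i-5)/\rho^2}\|u_{i,m}\|_2\|v_{j,m}\|_2 .
\]
Summing over $i$ and $j$, we obtain
\[
\operatorname{Var}\sum_i\xi_i\le C\sum_i\E\xi_i^2+C\rho^2\sum_i\sum_{m\ge1}\frac{\|u_{i,m}\|_2^2+\|v_{i,m}\|_2^2}{m}.
\]
This proves the first claim.

Given that either endpoint of the interval equals $x$, the probability of a visit to $O'$ is at most $C\rho^{-2}(1+|x|/\rho)^2$. This is trivial if $\rho\le20$ or $|x|\ge\rho^2/4$. Otherwise a visit requires a displacement of at least $\rho^2/8$, and Chebyshev's inequality applies. Hence
\[
\rho^2v_i(x)^2(1+|x|/\rho)^{-2}\le C\,\E[\xi_i^2\mid X_{i-2}=x],
\]
and similarly for $u_i$. The second claim follows from \eqref{equ:hardy} with $y=x/\rho$.
\end{proof}

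Next we divide the space into cells. Choose a maximal set of points $z_a$ whose orbits are at mutual distances at least $1$. Choose a partition of $\R^n$ into invariant Borel sets $E_a\subset\cT(z_a,1)$. We keep only those $a$ for which $\cT(z_a,2)$ meets $O$, and put
\[
G_a=\cT(z_a,5)\subset O',\qquad \pi_a=\pi(z_a),\qquad \lambda_a=\pi_a/|G_a| .
\]
By Lemma~\ref{l:dimension}, there are at most $C\rho^{2d}$ cells. Each $x$ belongs to at most $C$ of the sets $G_a$, since the corresponding orbits have $1$-separated representatives within distance $5$ of $x$. On $G_a$ we have $\pi\asymp\pi_a$, and Lemma~\ref{l:heat} gives
\begin{equation}\label{equ:cell}
\bar g_t(x,y)\le C/|G_a|,\qquad x\in G_a,\quad \tfrac12\le t\le5 .
\end{equation}

A \emph{field} on a real separable Hilbert space $\cH$ is a bounded linear map $U\colon\cH\to L^2(\prob)$. Its mean $\E U$ is identified with a vector of $\cH$. Put $\tn U=\|U^*U\|_\HS^{1/2}$. This is the Schatten norm of order four, and it dominates the operator norm. The Hilbert--Schmidt norm is monotone on positive operators, so
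\begin{equation}\label{equ:monotone}
\|Uf\|_2^2\le C\sum_i\|U_if\|_2^2\ \text{ for all }f
\quad\Longrightarrow\quad \tn U^2\le C\sum_i\tn{U_i}^2 .
\end{equation}

We use two kinds of fields. In both, $w$ is a deterministic weight with $|w|\le1$, supported in $[-2,T_\rho]$ in its first variable. The path functionals are stationary, and they do not change when an element of $K$ is applied to the path.

A \emph{local functional} $\xi_t$ takes values in a separable Hilbert space $\mathsf H$, depends on $X$ on $[t-2,t+2]$, is tame at $t$, and vanishes unless $X_t\in O'$. It defines a field on the invariant functions in $L^2(\R^n;\mathsf H)$:
\[
U[\xi,w]f=\int w(t)\,\langle\xi_t,f(X_t)\rangle\,\pi(X_t)^{-1/2}\,dt .
\]

A \emph{two-point functional} is a real family $\xi^a_{s,t}$, $1\le t-s\le2$, that depends on $X$ on $[s,t]$, is tame at $s$, and vanishes unless $X_s,X_t\in G_a$. It defines the field
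\[
U[\xi,w]f=\int\!\!\int_1^2w(s,\tau)\sum_a\lambda_a^{-1/2}\,\xi^a_{s,s+\tau}\,f_a(X_s,X_{s+\tau})\,d\tau\,ds .
\]
Here $f=(f_a)\in\bigoplus_aL^2(\R^n\times\R^n)$ is invariant in each variable.

\begin{lem}\label{l:fields}
\begin{enumerate}[1)]
\item Fields of both kinds satisfy $\tn{U-\E U}^2\le C\rho^dT_\rho$.
\item Suppose that a local functional $\xi_t$ depends only on $X$ on $[t-h,t+h]$, $h\le1$, and that $\E[\xi_t\mid X_s,s\le t]=0$. Then $\tn U^2\le C\rho^dh^{1/4}T_\rho$.
\item The field defined in the same way by $\xi_t=\ind_\BB(X_t)$ satisfies $\tn{U-\E U}^2\le C\rho^{d+2}T_\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Consider a local functional or $\ind_\BB(X_t)$, and let $w$ be supported in an interval $I$ of length $h\le1$. By \eqref{equ:density}, the kernel of $U^*U$ has pointwise Hilbert--Schmidt norm at most $C\ind_\BB(x)\int_I\int_I\bar g_{|t-s|}(x,y)\,ds\,dt$. Since $d\le3$, Lemma~\ref{l:heat} gives
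\[
\tn U^2\le C\rho^d\int_I\int_I|t-s|^{-d/4}\,ds\,dt\le C\rho^dh^{5/4}.
\]

2. Consider a two-point functional, with $s$ restricted to an interval of length $1/2$. For two pieces $[s,t]$ and $[s',t']$, both starting times precede both end times by at least $1/2$. By \eqref{equ:density} and the triangle inequality, the weighted density of $(X_s,X_t,X_{s'},X_{t'})$ at $(x,y,x',y')$ is at most
\[
C\pi(x)\,g_1(x,y)\,g_{|s-s'|}(x,x')\,g_{|t-t'|}(y,y').
\]
Averaging over $K$ in each variable replaces each $g$ by $\bar g$. On $G_a^2\times G_{a'}^2$ we have $\pi(x)\bar g_1(x,y)\le C\lambda_a$, by \eqref{equ:cell}. By symmetry, the resulting bound also holds with $\lambda_{a'}$, and hence with $\sqrt{\lambda_a\lambda_{a'}}$.

So the $(a,a')$ block of $U^*U$ has a kernel bounded by $C\mathcal G(x,x')\mathcal G(y,y')$, where $\mathcal G=\int_0^2\bar g_u\,du$. Put $n_{aa'}=\int_{G_a}\int_{G_{a'}}\mathcal G^2$. Lemma~\ref{l:heat} and the bounded overlap of the cells give $\sum_{a'}n_{aa'}\le C$. Therefore
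\[
\tn U^4\le C\sum_{a,a'}n_{aa'}^2\le C\rho^{2d}.
\]

3. To get 1) and 3), split the time axis into unit intervals and apply Lemma~\ref{l:variance} and \eqref{equ:monotone}. For 2), split it into intervals of length $h$. The contributions of nonadjacent intervals are orthogonal. So \eqref{equ:monotone} gives $\tn U^2\le C(T_\rho/h)\rho^dh^{5/4}$.
\end{proof}

Let $\beta$ be the probability density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball. Put $\beta_\varepsilon(x)=\varepsilon^{-n}\beta(x/\varepsilon)$, and let $\delta_\varepsilon(x,y)$ be the $K$-average of $\beta_\varepsilon*\beta_\varepsilon(x-y)$. Convolution with $\beta_\varepsilon$ in each space variable is a contraction of $\cH$, and it tends strongly to the identity as $\varepsilon\to0$. Composing one of our fields $U$ with it gives a square integrable random vector $U^\varepsilon\in\cH$. For independent fields $U_1,U_2$, the quantity $\E\langle U_1^\varepsilon,U_2^\varepsilon\rangle^2$ is the trace of the product of the two second moment operators. Hence
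\begin{equation}\label{equ:pairing}
\|\langle U_1^\varepsilon,U_2^\varepsilon\rangle\|_2\le\tn{U_1}\,\tn{U_2}.
\end{equation}

Two observations allow us to use \eqref{equ:pairing} along a single path. Put
\[
\Gamma=\Bigl\{\max_{0\le t\le T}|Y_t|\le T\Bigr\}\in\cL_T .
\]
\begin{itemize}
\item[(D1)] Fix a smooth function of $(s_1,\dots,s_k)/T_\rho\in[0,1]^k$ that vanishes unless $s_{i+1}-s_i\ge T_\rho/10$ for all $i$. It is a linear combination of products $w_1(s_1)\cdots w_k(s_k)$, with coefficients whose absolute values sum to at most $C$. In each product $|w_i|\le1$, and the $w_i$ are supported in intervals at mutual distances at least $T_\rho/20$. To see this, take a smooth partition of unity into small boxes and expand in a Fourier series on each box.
\item[(D2)] Suppose that $\xi$ depends on $X$ on at most four such intervals, each enlarged by $2$ at both ends. Then $\E[\ind_\Gamma\xi^2]$ is at most $8$ times the second moment of $\xi$ for independent stationary pieces. Indeed, the transition density of $Y$ over a time at least $T/30$, between points of norm at most $T$, is $1+O(T^2e^{-cT})\le2$ times the stationary density.
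\end{itemize}
\vskip 3mm

\noindent 5. OPTIMALITY OF THE RATE

For $\xi\in L^2$ define the seminorm
\[
[\xi]=\bigl\|\ind_\Gamma\,\E[\xi\mid\cL_T]\bigr\|_2\le\|\xi\|_2 .
\]
We test it against the variables
\begin{equation}\label{equ:test}
F=\ind_\Gamma\,F_0(X_0)\,F_1(X_{T_\rho})\exp\Bigl(-\int_0^{T_\rho}V(X_t)\,dt\Bigr),
\end{equation}
where $F_0$, $F_1$ and $V\ge0$ are invariant, bounded and continuous. By the monotone class theorem, their span is dense in $\ind_\Gamma L^2(\cL_T)$. Consequently,
\begin{equation}\label{equ:principle}
\lim_{\varepsilon\to0}\E[FQ_\varepsilon]=0\ \text{ for all such }F
\quad\Longrightarrow\quad
[\xi]\le\limsup_{\varepsilon\to0}\|\ind_\Gamma(\xi-Q_\varepsilon)\|_2 .
\end{equation}

Given $F$, kill $X$ at rate $V$ and on leaving the ball of radius $\rho T$. Let $p_\tau(x,y)$ be the $K$-averaged transition density of the killed process. Let $\psi_s$ be its density at time $s$ when it starts from $F_0\pi$. Below, transition kernels are integrated only against functions that are invariant in each variable, so we may always use the averaged kernels. For the same reason, $\delta_\varepsilon$ acts as an ordinary approximate identity.

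The first lemma comes from exchanging two pieces of the path.

\begin{lem}\label{l:exchange}
Let $h\le1$. Let $\xi^-_t$ and $\xi^+_t$ be local functionals that depend on $X$ on $[t-h,t]$ and on $[t,t+h]$, respectively. If $\E[\xi^\pm_t\mid X_t]=0$, then
\[
\Bigl[\int_0^{T_\rho}\langle\xi^-_t,\xi^+_t\rangle\,dt\Bigr]\le C\rho^dh^{1/8}.
\]
\end{lem}

\begin{proof}
The assumptions are symmetric under time reversal, so it suffices to treat the integral over $[T_\rho/2,T_\rho]$. Fix a smooth probability density $\omega$ supported in $(1/10,1/7)$. For $s_1<s_2<s_3<t$, denote the three consecutive gaps by $\tau_1,\tau_2,\tau_3$. Put
\begin{align*}
D_\varepsilon(s,t)&=\frac{\delta_\varepsilon(X_s,X_t)\ind_\BB(X_s)\ind_\BB(X_t)}{\sqrt{\pi(X_s)\pi(X_t)}},\\
Q_\varepsilon&=\frac1{T_\rho^3\pi(\BB)}\int_{T_\rho/2}^{T_\rho}\iiint\prod_{i=1}^3\omega\Bigl(\frac{\tau_i}{T_\rho}\Bigr)
D_\varepsilon(s_1,s_3)D_\varepsilon(s_2,t)\\
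&\hspace{35mm}\times\bigl\langle\ind_{O'}(X_{s_2})\xi_t^--\xi_{s_2}^-,\,\xi_t^+\bigr\rangle\,ds_1\,ds_2\,ds_3\,dt .
\end{align*}

1. Let $F$ be as in \eqref{equ:test}. Define $p^-_\tau$ like $p_\tau$, but with the factor $\xi^-$ inserted at the final time. Let $\psi_t^+(y)$ be the conditional expectation, given $X_t=y$, of $\xi_t^+$ times the part of $F$ that concerns $[t,T_\rho]$. For fixed $T$, all these functions are bounded on $\BB$, uniformly over the times that occur.

Apply the Markov property and the continuity of translations in $L^1$. As $\varepsilon\to0$, the expectation of $F$ times the random part of the integrand tends boundedly to
\[
\int_\BB\int_\BB\frac{\psi_{s_1}(x)\,p_{\tau_2}(y,x)}{\pi(x)\pi(y)}
\bigl\langle p_{\tau_1}(x,y)p^-_{\tau_3}(x,y)-p^-_{\tau_1}(x,y)p_{\tau_3}(x,y),\,\psi_t^+(y)\bigr\rangle\,dx\,dy .
\]
Exchanging $\tau_1$ and $\tau_3$ preserves $s_1$, $t$ and the weight, and it changes the sign of this expression. Hence $\E[FQ_\varepsilon]\to0$.

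2. Use (D1) to replace the weight by a product $w_1(s_1)w_2(s_2)w_3(s_3)w_4(t)$, with the indicator of $[T_\rho/2,T_\rho]$ included in $w_4$. By (D2), we may compute second moments for four independent pieces. The corresponding term of $Q_\varepsilon$ is $V_1V_2$, where
\begin{align*}
V_1&=\frac{\langle U[\ind_\BB,w_1]^\varepsilon,U[\ind_\BB,w_3]^\varepsilon\rangle}{T_\rho^2\pi(\BB)},\\
V_2&=\frac{\langle U[\ind_{O'},w_2]^\varepsilon,U[\langle\xi^-,\xi^+\rangle,w_4]^\varepsilon\rangle
-\langle U[\xi^-,w_2]^\varepsilon,U[\xi^+,w_4]^\varepsilon\rangle}{T_\rho}.
\end{align*}
Put $m_i=T_\rho^{-1}\int w_i$ and $R=\int w_4(t)\langle\xi_t^-,\xi_t^+\rangle\,dt$. Values of the last integrand at distance at least $h$ are orthogonal, so $\|R\|_2\le C\sqrt{hT_\rho}$.

The field $U[\ind_A,w_i]$ has mean $T_\rho m_i\ind_A\sqrt\pi$, for $A=\BB$ and $A=O'$. The other three fields have mean zero, and statement 2) of Lemma~\ref{l:fields} applies to the two with weight $w_4$. Write each field as its mean plus its centered part. Then Lemma~\ref{l:fields} and \eqref{equ:pairing} give
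\[
\limsup_{\varepsilon\to0}\|V_1-m_1m_3\|_2\le C\sqrt{\rho^{d+2}/T_\rho}\le C,\qquad
\limsup_{\varepsilon\to0}\|V_2-m_2R\|_2\le C\rho^dh^{1/8}.
\]
Since $V_1$ is independent of $(V_2,R)$ and $d\ge2$,
\[
\limsup_{\varepsilon\to0}\|V_1V_2-m_1m_2m_3R\|_2\le C\rho^dh^{1/8}+C\rho^{1+d/2}h^{1/2}\le C\rho^dh^{1/8}.
\]
For fixed $T$ these norms are bounded uniformly in $\varepsilon$ and in the weights. We may therefore sum over the expansion (D1). Because $\omega$ is a probability density, the terms $m_1m_2m_3R$ add up to $\int_{T_\rho/2}^{T_\rho}\langle\xi_t^-,\xi_t^+\rangle\,dt$. The lemma follows from \eqref{equ:principle}.
\end{proof}

Let $\zeta$ be a smooth radial function supported in $O$, with $|\zeta|+|\nabla\zeta|\le C$. The part of the score that we have to bound is
\[
S^\rho=-\frac1{\sqrt2}\int_0^{T_\rho}\frac{\Omega\nabla(\pi\zeta)}{\pi}(X_t)\cdot dW_t .
\]
For each cell put
\[
j_a=-\tfrac12\,\Omega\nabla\bigl(\pi\zeta\,(\ind_{E_a}*\beta)\bigr),\qquad \chi_a=\ind_{\cT(z_a,4)}*\beta .
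\]
Then $S^\rho=\sqrt2\sum_a\int_0^{T_\rho}(j_a/\pi)(X_t)\cdot dW_t$. We have $\operatorname{div}j_a=0$ and $|j_a|\le C\pi_a$. The function $\chi_a$ equals one near the support of $j_a$ and vanishes outside $G_a$. Since $\Delta\beta\ge-C\beta$, we also have $\Delta\chi_a\ge-C\chi_a$.

Let $Z_{s,t}$ be the Girsanov density on $[s,t]$ that removes the bounded drift $-\rho^{-2}Bx\ind_\BB(x)$. Let $\WW$ be the measure on paths of the process with generator $\Delta$, started from Lebesgue measure. It is invariant under time reversal. On paths that stay in $\BB$, the measure $\pi(X_s)^{-1}Z_{s,t}\,d\prob$ coincides with $\WW$. For $0<t-s\le2$ define
\begin{gather*}
\mu^a_{s,t}=\ind\{\chi_a(X)>0\text{ on }[s,t]\}\exp\Bigl(-\int_s^t\frac{\Delta\chi_a}{\chi_a}(X_u)\,du\Bigr),\\
J^a_{s,t}=\int_s^tj_a(X_u)\cdot dX_u,\qquad
f^a_{s,t}=\frac{\chi_a(X_s)}{\pi(X_s)}\,Z_{s,t}\,\mu^a_{s,t}\,J^a_{s,t}\,\chi_a(X_t).
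\end{gather*}
Note that $0\le\mu^a\le C$. As $\operatorname{div}j_a=0$, the integral $J^a$ is also a Stratonovich integral, so it changes sign under time reversal. It\^o's formula, applied up to the first zero of $\chi_a(X)$, gives
\begin{equation}\label{equ:ito}
\mu^a_{s,t}\chi_a(X_t)-\chi_a(X_s)=\int_s^t\mu^a_{s,u}\nabla\chi_a(X_u)\cdot dX_u .
\end{equation}
Under $\WW$, this martingale is orthogonal to the martingale $J^a$, because $j_a\cdot\nabla\chi_a=0$. Therefore
\begin{equation}\label{equ:forward}
\E[Z_{s,t}\mu^a_{s,t}\chi_a(X_t)\mid X_s]=\chi_a(X_s),\qquad
\E[Z_{s,t}\mu^a_{s,t}J^a_{s,t}\chi_a(X_t)\mid X_s]=0 .
\end{equation}
Put $\hat\chi_a=\pi_a\chi_a/\pi$. The reversibility of $\WW$ turns these identities into
\begin{equation}\label{equ:backward}
\E[\hat\chi_a(X_s)Z_{s,t}\mu^a_{s,t}\mid X_t]=\hat\chi_a(X_t),\qquad
\E[\hat\chi_a(X_s)Z_{s,t}\mu^a_{s,t}J^a_{s,t}\mid X_t]=0 .
\end{equation}
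We compare the score with the functionals
\[
S(h)=\frac1h\int_0^{T_\rho}\sum_af^a_{s,s+h}\,ds,\qquad 0<h\le2 .
\]

\begin{lem}\label{l:dyadic}
For every $\tau\in[1,2]$ we have $[S^\rho-S(\tau)]\le C\rho^d$.
\end{lem}

\begin{proof}
1. Let $h\le1$. We mark the intervals $[t-h,t]$ and $[t,t+h]$ by the subscripts $-$ and $+$. Since $Z$ and $\mu^a$ are multiplicative and $J^a$ is additive,
\begin{equation}\label{equ:split}
f^a_{t-h,t+h}-f^a_--f^a_+=h\,\langle\xi_t^{-,a},\xi_t^{+,a}\rangle,
\end{equation}
where the vectors $\xi_t^{\pm,a}\in\R^2$ are
\begin{align*}
\xi_t^{-,a}&=h^{-1/2}\Bigl(\hat\chi_a(X_{t-h})Z_-\mu^a_-J^a_-/\pi_a,\ \ \hat\chi_a(X_{t-h})Z_-\mu^a_--\hat\chi_a(X_t)\Bigr),\\
\xi_t^{+,a}&=h^{-1/2}\Bigl(Z_+\mu^a_+\chi_a(X_{t+h})-\chi_a(X_t),\ \ Z_+\mu^a_+\chi_a(X_{t+h})J^a_+/\pi_a\Bigr).
\end{align*}
They vanish unless $X_t\in G_a$. By \eqref{equ:forward} and \eqref{equ:backward}, they are centered given $X_t$.

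These vectors are also tame at $t$. By Lemma~\ref{l:tame}, $Z_\pm$ is tame, and so is $h^{-1/2}$ times each of the following: $Z_\pm-1$, $J^a_\pm/\pi_a$, the expression \eqref{equ:ito} over either interval, and the increments of $\chi_a(X)$ and $\hat\chi_a(X)$ over either interval. For the increments we use It\^o's formula and the uniform bounds on two derivatives of $\chi_a$ and $\hat\chi_a$. This covers three of the four components directly. For the second component of $\xi_t^{-,a}$, write
\[
\hat\chi_a(X_{t-h})\mu^a_--\hat\chi_a(X_t)
=\mu^a_-\bigl(\hat\chi_a(X_{t-h})-\hat\chi_a(X_t)\bigr)+\frac{\pi_a}{\pi(X_t)}(\mu^a_--1)\chi_a(X_t).
\]
Here $(\mu^a_--1)\chi_a(X_t)$ equals \eqref{equ:ito} minus the increment of $\chi_a(X)$.

The cells have bounded overlap. So $\xi^\pm=(\xi^{\pm,a})_a$ are local functionals that satisfy the assumptions of Lemma~\ref{l:exchange}. The same bounds give $\|\sum_af^a_{s,s+h}\|_2\le C\sqrt h$. Integrating \eqref{equ:split}, we obtain
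\[
S(2h)-S(h)=\frac12\int_0^{T_\rho}\langle\xi^-_t,\xi^+_t\rangle\,dt
\]
up to boundary terms of $L^2$ norm at most $C\sqrt h$. Thus $[S(2h)-S(h)]\le C\rho^dh^{1/8}$.

2. We sum this bound over $h=2^{-k}\tau$, $k\ge1$. It remains to check that $S(h)\to S^\rho$ in $L^2$ as $h\to0$, for fixed $\rho$ and $T$. Write
\[
\sum_af^a_{s,s+h}=\sqrt2\sum_a\int_s^{s+h}\frac{j_a}{\pi}(X_u)\cdot dW_u+\epsilon_s .
\]
Since $j_a$ is smooth and $\chi_a^2j_a=j_a$, the bounds above give $\|\epsilon_s\|_2=O(h)$. By \eqref{equ:forward}, $\epsilon_s$ and $\epsilon_{s'}$ are orthogonal if $|s-s'|\ge h$. Hence $\|h^{-1}\int_0^{T_\rho}\epsilon_s\,ds\|_2=O(\sqrt h)$. The averaged stochastic integrals converge to $S^\rho$ by the stochastic Fubini theorem.
\end{proof}

To bound $S(\tau)$, we close a piece of the path into a loop by means of a distant piece, and we reverse that loop.

\begin{lem}\label{l:loop}
We have $\bigl[\int_1^2S(\tau)\,d\tau\bigr]\le C\rho^d$.
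\end{lem}

\begin{proof}
1. We first construct the closing piece. For $h\in[1/2,1]$, let $q_h(x,y)$ be the endpoint density of $\WW$ restricted to paths of duration $h$ and diameter at most $21$. It is symmetric, and $q_h(x,y)\ge c$ for $|x-y|\le20$.

Let $\varkappa_a$ be the normalized Haar measure of $\{k\in K:|kz_a-z_a|<10\}$. Then $\bar q_h\ge c\varkappa_a$ on $G_a^2$. For $y\in G_a$, the Haar measure of $\{k:|ky-z_a|<5\}$ is at most $\varkappa_a$. Integrating over $y\in G_a$ gives $\varkappa_a|G_a|\ge c$. Consequently, the functional
\[
o^a_{s,t}=\frac{\ind\{X_s,X_t\in G_a,\ \operatorname{diam}X([s,t])\le21\}}{|G_a|\,\bar q_{t-s}(X_s,X_t)}\,Z_{s,t},
\qquad \tfrac12\le t-s\le1,
\]
is at most $CZ_{s,t}$. For invariant $u$ and $x\in G_a$,
\begin{equation}\label{equ:uniform}
\E[o^a_{s,t}\,u(X_t)\mid X_s=x]=\frac1{|G_a|}\int_{G_a}u(y)\,dy .
\end{equation}

For $1\le t-s\le2$, with midpoint $m=(s+t)/2$, define the two-point functionals
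\[
e^a_{s,t}=\frac{\pi_a}{\pi(X_s)}\,o^a_{s,m}\,o^a_{m,t},\qquad \hat f^a_{s,t}=\frac{f^a_{s,t}}{t-s}.
\]
Writing them relative to $\WW$, we see that the measure $e^a\,d\prob$ is even under time reversal and that $\hat f^a\,d\prob$ is odd. By \eqref{equ:uniform}, the $K$-averaged endpoint density of $e^a\,d\prob$ is $\lambda_a\ind_{G_a^2}$. Denote by $\lambda_a\kappa_a(x,y)$ the $K$-averaged endpoint density of $\hat f^a_{0,\tau}\,d\prob$, integrated over $\tau\in[1,2]$. By \eqref{equ:density} and \eqref{equ:cell}, $|\kappa_a|\le C$. By \eqref{equ:forward} and \eqref{equ:backward}, the integral of $\kappa_a$ in either variable is zero. Put
\[
R^*=\int_1^2\!\!\int_0^{T_\rho}\sum_ae^a_{s,s+\tau}\,\kappa_a(X_{s+\tau},X_s)\,ds\,d\tau .
\]
We shall prove that
\begin{equation}\label{equ:two}
\Bigl[\int_1^2S(\tau)\,d\tau+R^*\Bigr]\le C\rho^d,\qquad [R^*]\le C\rho^d .
\end{equation}

2. Fix a smooth probability density $\omega$ that is supported in $(1/4,3/4)$ and symmetric about $1/2$. With $s'=s+\tau_1$ and $t'=t-\tau_2$, put
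\begin{multline*}
Q_\varepsilon=\frac1{T_\rho}\iint_{[0,T_\rho]^2}\omega\Bigl(\frac{t-s}{T_\rho}\Bigr)\iint_{[1,2]^2}
\sum_a\lambda_a^{-1}\bigl(\hat f^a_{s,s'}e^a_{t',t}+e^a_{s,s'}\hat f^a_{t',t}\bigr)\\
\times\delta_\varepsilon(X_s,X_t)\,\delta_\varepsilon(X_{s'},X_{t'})\,d\tau_1\,d\tau_2\,ds\,dt .
\end{multline*}
Let $F$ be as in \eqref{equ:test}, and fix $a$. Let $\gamma_\tau$ and $\eta_\tau$ be the $K$-averaged endpoint densities of $\hat f^a_{0,\tau}\,d\prob$ and $e^a_{0,\tau}\,d\prob$, with the killing factor inserted. This factor is even under time reversal. So $\gamma_\tau$ is antisymmetric and $\eta_\tau$ is symmetric. Both are bounded. Let $\psi^*_t(x)$ be the conditional expectation, given $X_t=x$, of the part of $F$ that concerns $[t,T_\rho]$.

Apply the Markov property, and use the continuity of translations in $L^1$ for all factors except the middle kernel $p_{t'-s'}$. Up to an error that tends to zero boundedly, the contribution of $(a,s,t,\tau_1,\tau_2)$ to $\E[FQ_\varepsilon]$ is its deterministic weight times
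\[
\iint\frac{\psi_s(x)\psi_t^*(x)\ell_\varepsilon(y)}{\pi(x)\pi(y)}
\bigl(\gamma_{\tau_1}(x,y)\eta_{\tau_2}(y,x)+\eta_{\tau_1}(x,y)\gamma_{\tau_2}(y,x)\bigr)\,dx\,dy,
\]
where $\ell_\varepsilon(y)=\int p_{t-s-\tau_1-\tau_2}(y,y')\delta_\varepsilon(y,y')\,dy'$. This expression changes sign when $\tau_1$ and $\tau_2$ are exchanged. Hence $\E[FQ_\varepsilon]\to0$.

3. Expand the weight $\omega((t-s)/T_\rho)$ by (D1). Each term of $Q_\varepsilon$ becomes $T_\rho^{-1}$ times an inner product of two mollified two-point fields, with the space variables of the second one interchanged. Split each field into its mean and its centered part. By (D2), Lemma~\ref{l:fields} and \eqref{equ:pairing}, the products of two centered parts have total $L^2$ norm at most $C\rho^d$ on $\Gamma$.

The means are multiples of $(\sqrt{\lambda_a}\,\kappa_a)_a$ and $(\sqrt{\lambda_a}\,\ind_{G_a^2})_a$. Their product tends to zero, because $\iint\kappa_a=0$. The products of a mean and a centered part converge in $L^2$, and their limits add up to
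\[
\int_1^2\!\!\int_0^{T_\rho}\bigl(w(s)\,\Xi_{s,s+\tau}+(1-w(s))\,\Xi_{s-\tau,s}\bigr)\,ds\,d\tau,
\]
where
\[
w(s)=\int_0^{1-s/T_\rho}\omega(u)\,du,\qquad
\Xi_{s,t}=\sum_a\bigl(\hat f^a_{s,t}+e^a_{s,t}\kappa_a(X_t,X_s)\bigr).
\]
Here we used the symmetry of $\omega$. Since $|w'|\le C/T_\rho$ and $\|\Xi_{s,t}\|_2\le C$, this sum differs from $\int_1^2S(\tau)\,d\tau+R^*$ by at most $C$ in $L^2$. Now \eqref{equ:principle} gives the first bound in \eqref{equ:two}.

4. To bound $[R^*]$, we factorize $\kappa_a$. Let $k^0_\tau$ and $k^1_\tau$ be the $K$-averaged endpoint densities of the measures $|G_a|\mu^a\,d\WW$ and $\lambda_a^{-1}\mu^aJ^a\,d\WW$ on paths of duration $\tau/2$. By \eqref{equ:density} and \eqref{equ:cell}, they are bounded by $C$. Cutting a path at its midpoint gives
\[
\kappa_a(x,y)=\int_1^2\frac{\chi_a(x)\chi_a(y)}{\tau|G_a|}\int_{G_a}
\bigl(k^1_\tau(x,z)k^0_\tau(z,y)+k^0_\tau(x,z)k^1_\tau(z,y)\bigr)\,dz\,d\tau .
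\]
Thus $\kappa_a(x,y)=\langle u_a(x),v_a(y)\rangle$ on $G_a^2$, where $u_a$ and $v_a$ are invariant functions with values in $L^2([1,2]\times G_a,d\tau\,dz/|G_a|;\R^2)$ and with norms at most $C$. Both marginals of $\kappa_a$ vanish. So we may subtract from $u_a$ and $v_a$ their averages over $G_a$ without changing this identity.

For fixed $\tau$ and $h=\tau/2$, put
\[
\xi_t^-=\Bigl(\frac{\pi_a}{\pi(X_{t-h})}\,o^a_{t-h,t}\,v_a(X_{t-h})\Bigr)_a,\qquad
\xi_t^+=\bigl(o^a_{t,t+h}\,u_a(X_{t+h})\bigr)_a .
\]
These are local functionals. They are centered given $X_t$, by \eqref{equ:uniform} and the reversibility of $\WW$. The integrand of $R^*$ at $s=t-h$ equals $\langle\xi_t^-,\xi_t^+\rangle$. Shifting the interval of integration by $h$ costs at most $C$ in $L^2$. Lemma~\ref{l:exchange} now gives the second bound in \eqref{equ:two}.
\end{proof}

We can now bound the Fisher information about $\theta$ in the Lebesgue integrals and the endpoints,
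\[
I_T=\E\bigl(\E[S_T\mid\cL_T]\bigr)^2 .
\]

\begin{thm}\label{th:info}
In the models (W) and (OU), $I_T\le C(\log T)^d$ for all $T\ge2$ and all $(\Lambda,\theta)\in\Theta$.
\end{thm}

\begin{proof}
Since $I_T\le\E S_T^2\le CT$, we may assume that $T$ is large. We return to the process $Y$, for which $\Omega\Lambda y=-\Omega\nabla\pi(y)/\pi(y)$. Take a smooth radial partition of unity $(\zeta_k)_{k\ge0}$ with uniformly bounded gradients. Let $\zeta_0$ be supported in $\{|y|\le2\}$, and let $\zeta_k$ be supported in $\{2^{k-1}\le|y|\le2^{k+1}\}$ for $k\ge1$. After rescaling with $\rho=2^k$, the integral
\[
-\frac1{\sqrt2}\int_0^T\frac{\Omega\nabla(\pi\zeta_k)}{\pi}(Y_t)\cdot dW_t
\]
becomes $S^\rho$ with $\zeta(x)=\zeta_k(x/\rho)$. Lemmas~\ref{l:dyadic} and~\ref{l:loop} give $[S^\rho]\le C\rho^d$.

We use this bound for $2^k\le C_0\sqrt{\log T}$. The remaining part of $S_T$ has second moment at most
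\[
CT\,\E\Bigl[(1+|Y_0|)^2;\ |Y_0|\ge\tfrac12C_0\sqrt{\log T}\Bigr],
\]
which is bounded if $C_0$ is large enough. Summing the geometric series, we get $[S_T]\le C(\log T)^{d/2}$. Finally, $\Gamma\in\cL_T$, $\prob(\Gamma^c)\le CTe^{-cT^2}$ and $\|S_T\|_4^2\le CT$. Therefore
\[
I_T\le[S_T]^2+\prob(\Gamma^c)^{1/2}\|S_T\|_4^2\le C(\log T)^d .\qedhere
\]
\end{proof}

\begin{thm}\label{th:minimax}
Consider the model (W) or (OU). Fix $\Lambda$ and a compact interval $\Theta_0$ of positive length. There is $c>0$ such that, for all large $T$ and every $\cL_T$-measurable estimator $u_T$,
\[
\sup_{\theta\in\Theta_0}\prob_{\Lambda,\theta}\left(|u_T-\theta^2|\ge c(\log T)^{-d/2}\right)\ge\frac14 .
\]
Thus the rate in Theorem~\ref{th:estimator} is minimax, whether or not $\Lambda$ is known.
\end{thm}

\begin{proof}
Take an interior point $\theta_0\ne0$ of $\Theta_0$, and put $\theta_1=\theta_0+c_0(\log T)^{-d/2}$. For $A\in\cL_T$, Proposition~\ref{prop:OU} gives $|\partial_\theta\prob(A)|\le\sqrt{I_T}$. So, by Theorem~\ref{th:info}, $|\prob_{\Lambda,\theta_1}(A)-\prob_{\Lambda,\theta_0}(A)|\le1/2$ if $c_0$ is small. For large $T$ we have $|\theta_1^2-\theta_0^2|\ge|\theta_0|c_0(\log T)^{-d/2}$. With $c=|\theta_0|c_0/2$, the events $\{|u_T-\theta_i^2|<c(\log T)^{-d/2}\}$, $i=0,1$, are disjoint. Hence the two error probabilities sum to at least $1/2$.
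\end{proof}

\begin{remark}
The restriction $d\le3$, which was used in Lemma~\ref{l:fields}, cannot be dropped. In dimension at least four, an Ornstein--Uhlenbeck path has no double points, by \cite{DEK} and Girsanov's theorem. Its occupation measure and starting point then determine the path, and with it the maximum likelihood estimator.
\end{remark}

\begin{remark}
We have determined the rate, but not the optimal constant, and we do not claim that $\tilde u_T$ is efficient. The proofs use the Gaussian representation of $r$, so they do not cover noninteger $\alpha$.
\end{remark}

\renewcommand{\refname}{\normalsize\normalfont BIBLIOGRAPHY}
\end{document}
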